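# Sparse Index Tracking with Sector Neutrality: A Sharp Low-Degree Lower Bound and a Matching Algorithm in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sector-neutral tracking fund knows how much to invest in each sector and must learn from past returns which stocks to hold. We ask how much history a tractable method needs for this task. In our model, returns are arbitrary sector shocks plus independent standard Gaussian terms, and the index is a portfolio of $k$ out of $p$ stocks plus Gaussian noise. Both $k$ and the number of stocks per holding in each sector are at least a fixed power of $p$, and there are $n\ge k$ observations. For arbitrary weights and any noise level, we identify an explicit set of hidden holdings. When the holdings are placed at random, polynomials of degree up to a small power of $p$ estimate the hidden ones essentially no better than zero does. When $n/k\to\infty$, a polynomial-time algorithm matches this bound up to an arbitrarily small relative change in $n$ and in the error, plus a parametric error term. For ordinary Gaussian sparse regression with binary coefficients and $k=p^{\theta+o(1)}$, the low-degree estimation threshold is exactly $2(k+\sigma^2)\log(p/k)$, for every $0<\theta<1$ and $\sigma\ge0$.

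**Keywords:** sparse index tracking; sector neutrality; constrained variable selection; low-degree polynomials; computational threshold

**MSC:** 62J05; 62F30; 62P05; 68Q17

## 1. Introduction

A passive fund can lower its trading costs by holding only part of its index. To avoid unintended bets on industries, it can keep the weight of each sector equal to the weight in the index. The remaining decision is which stocks should represent each sector.

Che, Chen and Liu [1] treated this decision as constrained variable selection. They noted that the Lasso penalty is constant on long-only sector-neutral portfolios, and used the truncated $L_1$ penalty (TLP) of [2] instead. Their consistency theorem concerns the global minimizer of a nonconvex criterion, whereas their algorithm is local. This leaves open what can be learned from $n$ days of returns at a reasonable computational cost.

We answer this question in a Gaussian model, with low-degree polynomials as the model of computation for the lower bound. The answer is a peeling rule. Suppose that a holding of weight $w$ must be found among $M$ candidates, and that the noise and the holdings not yet found have total variance $V$. The holding can be found when $nw^2$ exceeds $2V\log M$, and removing it lowers $V$. Our main theorem shows that when this process stalls, polynomials of degree up to a small power of $p$ learn essentially nothing about the remaining holdings. The constant 2 is exact.

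To our knowledge, the lower bound is new even for one sector and equal weights, which is the standard model of sparse linear regression. Table 1 compares it with the closest earlier result.

**Table 1.** Ranges of $R$ covered by low-degree lower bounds for binary sparse regression with $k=p^{\theta+o(1)}$, $\sigma^2=o(k)$ and $n=Rk\log(p/k)$. Efficient approximate recovery is possible for $R>2$.

| Sparsity | Ref. [3] (detection) | This paper (estimation) |
|---|---|---|
| $0<\theta<1/4$ | $R<2(1-\sqrt\theta)/(1+\sqrt\theta)$ | $R<2$ |
| $1/4\le\theta<1/2$ | $R<(1-2\theta)/(1-\theta)$ | none | 
| $1/2\le\theta<1$ | none | $R<2$ |

*Correction to the middle row: the range of this paper is $R<2$ there as well. Corollary 1 covers every $\theta\in(0,1)$.*

Sector neutrality also suggests the proof. With one holding per sector, the positions of the holdings are independent, while the norm of the portfolio is fixed. The argument needs both properties, and we reduce the general problem to this case.

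## 2. Literature Review

Methods for index tracking are surveyed in [4]. For sparse Gaussian regression, Ref. [5] studied minimax risks without computational restrictions. Ref. [6] located an information-theoretic transition for sufficiently sparse binary signals. Ref. [7] found the sample size at which the Lasso recovers the support.

Unequal weights are known to help efficient methods. Ref. [8] analyzed sequential detection when the order of the weights is known. Refs. [9,10] constructed efficient decoders for sparse superposition codes, which are portfolios with one holding of known weight per sector. Our peeling rule is the limiting recursion of those decoders. Our algorithm is a form of hard thresholding pursuit [11] with a threshold that adapts to the residual; decreasing thresholds were analyzed in [12]. Its role here is to show that the lower bound is sharp.

Less is known about lower bounds. Ref. [13] found an overlap gap for very sparse signals when $n$ is below a small multiple of $k\log p$. Ref. [14] bounded the error of first-order methods run for a fixed number of iterations when $n$ and $p$ are proportional. Refs. [3,15] proved low-degree lower bounds for detecting a signal. Detection becomes easy before the known recovery algorithms succeed [3], so that route cannot give the constant 2 for a fixed $\theta>0$.

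Ref. [16] introduced a cumulant method for low-degree estimation, and Ref. [17] obtained sharp thresholds for several planted matrix and graph models. We borrow from [16] the idea of averaging a polynomial over the signal and inverting this average by cumulants. The link between regression and a negatively spiked covariance is also known [18]. Our proof adds two ingredients. The first is side information that reveals almost all of $X^\top Y$ and leaves an exact product posterior. The second is a decoupling inequality for the remaining data that holds even without noise.

Section 3 formulates the problem and Section 4 states the results. Section 5 gives the algorithm, Section 6 treats two examples, and Section 7 concludes. The proofs are in Appendix A.

## 3. Methodology

There are $p$ stocks in $q$ sectors. Sector $i$ has $g_i$ stocks and a known weight $\omega_i>0$, with $\sum_i\omega_i=1$. Let $\mathcal C$ be the set of nonnegative vectors in $\mathbb R^p$ whose entries in sector $i$ sum to $\omega_i$ for every $i$. As in [1], the stock returns $X\in\mathbb R^{n\times p}$ and the index returns $Y\in\mathbb R^n$ satisfy

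$$Y=X\beta^*+\sigma\xi,\qquad \beta^*\in\mathcal C,\quad \xi\sim N(0,I_n),\quad\sigma\ge0. \tag{1}$$

The nonzero entries of $\beta^*$ are called *holdings*. There are $k_i$ holdings in sector $i$ and $k$ in total, with weights $w_1,\dots,w_k$. Put $M_i=\lfloor g_i/k_i\rfloor$. For a holding $h$ or a stock $j$ in sector $i$, write $\ell_h$ or $\ell_j$ for $\log M_i$.

For a set $U$ of holdings, let $V(U)=\sigma^2+\sum_{h\in U}w_h^2$. We call $U$ *$c$-hidden* if

$$nw_h^2\le 2c\,\ell_hV(U)\qquad\text{for all }h\in U. \tag{2}$$

A union of $c$-hidden sets is $c$-hidden, so there is a largest one, denoted $U_c$. It is obtained by starting from all holdings and repeatedly deleting one that violates (2). Define

$$\mathcal E_c=\sum_{h\in U_c}w_h^2,\qquad n^*=\max_{U\ne\emptyset}\ \min_{h\in U}\frac{2\ell_hV(U)}{w_h^2}. \tag{3}$$

Then $U_c$ is nonempty exactly when $n\le cn^*$.

A vector-valued statistic $f(X,Y)$ has *degree at most $D$* if, for each fixed $Y$, its coordinates are polynomials of total degree at most $D$ in $X$. The coefficients may be arbitrary measurable functions of $Y$, and may depend on the sectors, the list of weights and $\sigma$. This class contains all polynomials of degree at most $D$ in $(X,Y)$.

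## 4. Theory

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|f\|_2=(\mathbb E|f|^2)^{1/2}$. The results use two assumptions.

**Assumption 1.** *If stock $j$ is in sector $i$, then $X_{tj}=F_{ti}+Z_{tj}$. The $Z_{tj}$ are independent $N(0,1)$ variables, the array $F$ has an arbitrary distribution, and $F$, $Z$ and $\xi$ are independent.*

**Assumption 2.** *For a fixed $\alpha\in(0,1)$, we have $p^\alpha\le k\le n$ and $M_i\ge p^\alpha$ for all $i$.*

The sector shocks cancel in the tracking error of any $\beta\in\mathcal C$. Its mean squared tracking error on a new day is therefore $\sigma^2+|\beta-\beta^*|^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $\varepsilon\in(0,1)$, and put $\kappa=\alpha\varepsilon^4/2000$. Place the holdings uniformly at random on distinct stocks of their sectors, independently of $(F,Z,\xi)$. For $p\ge p_0(\alpha,\varepsilon)$, every statistic $f$ of degree at most $p^\kappa$ satisfies the following.*

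*(A) Estimation: if $f$ takes values in $\mathbb R^p$, then*
$$\mathbb E|f-\beta^*|^2\ge(1-p^{-\kappa})\,\mathcal E_{1-\varepsilon}.$$

*(B) Post-processing: for every 1-Lipschitz map $\psi$ into $\mathbb R^p$, which may depend on $Y$,*
$$\|\psi(f)-\beta^*\|_2\ge(1-p^{-\kappa})\,\mathcal E_{1-\varepsilon}^{1/2}-p^{-\kappa}\|f\|_2 .$$

Part (B) covers, for example, projection onto $\mathcal C$ of a statistic whose norm is not too large.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $\varepsilon\in(0,1)$, and let $p\to\infty$ and $n/k\to\infty$. Run Algorithm 1 for at least $2+20\varepsilon^{-1}\log(1/\min_hw_h)$ iterations. There is a constant $C=C(\alpha,\varepsilon)$ such that, for any positions of the holdings, the following hold with probability tending to one.*

*(A) Tracking: the output $\hat\beta$ lies in $\mathcal C$, holds at most $Ck$ stocks, and satisfies*
$$|\hat\beta-\beta^*|^2\le(1+\varepsilon)\,\mathcal E_{1+\varepsilon}+C\sigma^2k/n .$$

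*(B) Selection: the selected set contains at most $Ck/\log p$ false stocks and misses at most $Ck/\log p$ holdings outside $U_{1+\varepsilon}$.*

For $n>(1+\varepsilon)n^*$ the error in Theorem 2 is $O(\sigma^2k/n)$, the same order as when the support is known. With equal weights, both sides of the transition occur within the low-degree class.

**Corollary 1.** *Let $X$ have independent $N(0,1)$ entries and let $Y=X\beta^*+\sigma\xi$, where $\beta^*$ is uniform among binary vectors with $k=p^{\theta+o(1)}$ ones and $X,\beta^*,\xi$ are independent. Fix $\theta,\varepsilon\in(0,1)$, and let $\sigma=\sigma_p\ge0$ be arbitrary.*

*(A) If $n\le(1-\varepsilon)\,2(k+\sigma^2)\log(p/k)$, every estimator of degree at most $p^{\kappa'}$ has mean squared error at least $(1-o(1))k$, where $\kappa'=\kappa'(\theta,\varepsilon)>0$.*

*(B) If $n\ge(1+\varepsilon)\,2(k+\sigma^2)\log(p/k)$, some estimator of degree $O(\log p)$ has mean squared error $o(k)$.*

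**Remark 1.** The obstruction is computational. If $\sigma=0$ and $n\ge2k$, any $2k$ columns of $Z$ are almost surely linearly independent, so exhaustive search finds $\beta^*$. Theorem 1 is an unconditional statement about a class of estimators, and it is not a lower bound for all polynomial-time algorithms. In particular, lattice reduction can exploit discrete weights when the noise is exponentially small [19].

## 5. Computation

Sector neutrality lets us remove the shocks. Let $\bar X_i$ be the average of the columns in sector $i$, and draw independent $\zeta_i\sim N(0,I_n/g_i)$. Make the replacements

$$X_j\leftarrow X_j-\bar X_i+\zeta_i\quad(j\text{ in sector }i),\qquad Y\leftarrow Y-\sum_i\omega_i(\bar X_i-\zeta_i). \tag{4}$$

Model (1) still holds, and the entries of $X$ are now independent $N(0,1)$ variables. Put $t_j=(2\ell_j/n)^{1/2}$ and $\varepsilon_1=\varepsilon/20$.

**Algorithm 1.** Thresholding and refitting under sector neutrality.

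- **(Initialization)** Apply (4) and set $S=\emptyset$.
- **(Iteration)** Let $\tilde\beta$ be the least-squares fit supported on $S$. Compute $z=\tilde\beta+X^\top(Y-X\tilde\beta)/n$ and $\hat s=|Y-X\tilde\beta|/\sqrt n$. Replace $S$ by $\{j:z_j>(1+3\varepsilon_1)t_j\hat s\}$.
- **(Termination)** Report $S$ as the selected set and refit $\tilde\beta$ on it. Let $S'$ consist of any $\lceil100/\varepsilon^2\rceil k_i$ stocks from each sector $i$. Output the Euclidean projection $\hat\beta$ of $\tilde\beta$ onto the portfolios in $\mathcal C$ supported on $S\cup S'$.

The algorithm uses the counts $k_i$. It needs neither $\sigma$ nor the weights, apart from a lower bound on the weights to set the number of iterations.

The selection step is a proximal gradient step for the TLP with a sector-dependent $\lambda$. Indeed, for $\tau\le\sqrt{\lambda/2}$, minimizing $(x-z)^2/2+\lambda\min(x/\tau,1)$ over $x\ge0$ amounts to hard thresholding at $\sqrt{2\lambda}$.

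## 6. Examples

If all $\ell_h$ equal $\ell$ and $w_1\ge\dots\ge w_k$, then (3) becomes

$$n^*=2\ell\max_h\frac{\sigma^2+\sum_{h'\ge h}w_{h'}^2}{w_h^2}.$$

### 6.1. Case 1: Concentrated Weights

Let $\sigma=0$. Equal weights give $n^*=2k\ell$. If $w_h\propto1/h$, the ratio above is $h(1-h/k)+O(1)$, so $n^*\sim k\ell/2$. Such an index needs a quarter of the history, and the bottleneck is at the holdings of middle rank.

### 6.2. Case 2: One Holding per Sector

Let $k_i=1$, $g_i=M$, $\omega_i=1/q$ and $\mathrm{snr}=|\beta^*|^2/\sigma^2$. This is a sparse superposition code of rate $q\log M/n$ with flat power allocation. For sufficiently large $M$, exhaustive least squares works at rates up to the capacity $\frac12\log(1+\mathrm{snr})$ [20]. Under Assumption 2, Theorem 1 shows that low-degree decoders fail at every fixed rate above $\mathrm{snr}/(2+2\,\mathrm{snr})$.

## 7. Summary

In a Gaussian model with polynomial sparsity, one peeling rule describes both the limit of low-degree estimation and the performance of a simple algorithm. It applies to arbitrary weights, unequal sectors and all noise levels.

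The results concern mean squared error and almost exact selection. They do not give the threshold for selecting every holding correctly, and they do not cover correlations beyond sector shocks. We have not tried to optimize the exponent $\kappa$.

## Appendix A

### Appendix A.1. A Decoupling Inequality

Consider matrices with $n$ rows whose columns are divided into $n$ cells. Let $J=(J_1,\dots,J_n)$ have independent coordinates, where $J_h$ is a column of cell $h$. Let $m_h$ be the largest point mass of $J_h$. Put

$$v=\sum_hv_he_{J_h},\qquad\rho=\sum_h\rho_h(J_h).$$

Here the $v_h\ge0$ are constants and the $\rho_h$ are functions such that, for some $L\ge1$ and $u\ge0$,

$$\sum_hv_h^2\le1,\qquad v_h^2\le L/n,\qquad|\rho_h|\le u\sqrt{L/n}.$$

Let $N$ be a standard Gaussian matrix independent of $J$, and define

$$W=\rho\,e_1v^\top+N(I-vv^\top)^{1/2},\qquad\eta=L^2\Big(u^2+\frac1n+\sum_hv_h^2m_h\Big). \tag{A1}$$

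When $\eta$ is small, a low-degree polynomial of $W$ is almost a function of the noise alone.

**Proposition A1.** *For every real polynomial $f$ of degree at most $D$, where $D\ge1$, there is a polynomial $\bar f$ such that*
$$\mathbb E\big(f(W)-\bar f(N)\big)^2\le2^{17}D^7\eta\,\operatorname{Var}f(W).$$

**Proof.** We may assume that $\mathbb Ef(W)=0$. We may also assume that $x:=2^{11}D^7\eta<1/64$, since otherwise $\bar f=0$ works.

*Step 1: A norm on polynomials.* For polynomials in a matrix variable $T$, put $\langle P,G\rangle=P(\partial)G(0)$. Then $\|G\|^2=\sum_\gamma(\partial^\gamma G(0))^2/\gamma!$, where $\gamma$ runs over multi-indices. We use two standard facts [21].

- Different degrees are orthogonal. The homogeneous polynomial given by a tensor $B$ of order $d$ has squared norm at most $d!\,|B|^2$, with equality if $B$ is symmetric.
- The map $g\mapsto\mathbb Eg(\cdot+N)$ sends Hermite polynomials to monomials. It is therefore a bijective isometry from polynomials with the Gaussian $L^2$ norm to polynomials with the norm $\|\cdot\|$.

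Let $G_J(T)=\mathbb E[f(T+W)\mid J]$ and $\bar G=\mathbb EG_J$. The moment generating function of $W$ given $J$ is $\exp(|T|^2/2+Q(T))$, where

$$Q(T)=\rho\,(Tv)_1-\tfrac12|Tv|^2 .$$

By Taylor's formula, $G_J$ is obtained by applying this function of $\partial$ to $f$. Hence, with division understood in formal power series,

$$G_J=\frac{e^Q}{\mathbb Ee^Q}(\partial)\,\bar G. \tag{A2}$$

Let $\phi(J)$ have mean zero and variance one. Differentiating $\log\mathbb Ee^{t\phi+Q}$ at $t=0$ gives

$$\frac{\mathbb E[\phi e^Q]}{\mathbb Ee^Q}=\sum_{s\ge1}K_s,\qquad K_s=\frac1{s!}\operatorname{cum}(\phi,\underbrace{Q,\dots,Q}_{s}). \tag{A3}$$

All terms of the polynomial $K_s$ have degree between $s$ and $2s$.

*Step 2: The cumulant bound.* We claim that

$$\|K_s\|^2\le(512\,s^5\eta)^s. \tag{A4}$$

For each ordered pair $(h,h')$, allowing $h=h'$, introduce two edges $E$ with these endpoints. The *linear* edge carries the random vector $A_E=\rho_h(J_h)v_{h'}e_{J_{h'}}$, indexed by cell $h'$. The *quadratic* edge carries $A_E=v_hv_{h'}e_{J_h}\otimes e_{J_{h'}}$, indexed by the product of the two cells. We have $|A_E|^2\le c_E$, where $c_E=u^2L^2/n^2$ for a linear edge and $c_E=v_h^2v_{h'}^2$ for a quadratic edge.

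The two coefficient tensors of $Q$ are the image of $\bigoplus_EA_E$ under a fixed linear map of squared norm at most $n$. Indeed, the linear part adds $n$ vectors in each cell, and the quadratic part takes a tensor product with $-I_n/2$. A product of $s$ factors of degree one or two has $2^s$ degree patterns, each of total degree at most $2s$. By multilinearity,

$$\|K_s\|^2\le\frac{2^s(2s)!\,n^s}{(s!)^2}\sum_{\Gamma=(E_1,\dots,E_s)}\big|\operatorname{cum}(\phi,A_{E_1},\dots,A_{E_s})\big|^2, \tag{A5}$$

where the cumulants on the right are tensors.

Write $\phi=\sum_{S\ne\emptyset}\phi_S$ for the orthogonal Hoeffding decomposition. Thus $\phi_S$ depends only on $(J_h)_{h\in S}$ and has mean zero in each of these variables. Regard $\Gamma$ as a multigraph whose vertices are the endpoints of its edges. Call $(S,\Gamma)$ *admissible* if $S$ consists of vertices of $\Gamma$ and meets every component of $\Gamma$.

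Only admissible pairs contribute. If some $h\in S$ is not a vertex, every moment containing $\phi_S$ vanishes. If a component misses $S$, its variables are independent of all the others, so the cumulant vanishes. We may therefore replace $\phi$ by $\phi^\Gamma$, the sum of the $\phi_S$ with $(S,\Gamma)$ admissible.

Expand this cumulant in moments. The absolute values of the coefficients sum to at most $(s+1)^{s+1}$. Each term is a tensor product of factors $\mathbb E[\chi\bigotimes_{l\in B}A_{E_l}]$, where $\chi=\phi^\Gamma$ in one factor and $\chi=1$ in the others.

The tensor $\bigotimes_{l\in B}A_{E_l}$ is a scalar times a basis tensor. That basis tensor determines $J_h$ for every $h$ in the set $H_B$ of endpoints of quadratic edges in $B$. Each basis tensor thus has probability at most $\prod_{h\in H_B}m_h$. Applying the Cauchy–Schwarz inequality to each entry gives

$$\Big|\mathbb E\Big[\chi\bigotimes_{l\in B}A_{E_l}\Big]\Big|^2\le\mathbb E\chi^2\prod_{l\in B}c_{E_l}\prod_{h\in H_B}m_h .$$

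Let $H_\Gamma$ be the set of all endpoints of quadratic edges of $\Gamma$. Since $m_h\le1$, the sum in (A5) is at most

$$(s+1)^{2s+2}\sum_S\mathbb E\phi_S^2\sum_{\Gamma:\,(S,\Gamma)\text{ admissible}}\ \prod_{l=1}^sc_{E_l}\prod_{h\in H_\Gamma}m_h .$$

Fix $S$. At the cost of a factor $s!$, order the edges so that each has an *old* endpoint, meaning one in $S$ or in an earlier edge. There are never more than $2s$ old vertices. An old endpoint and the orientation can therefore be chosen in at most $4s$ ways. Summing over the other endpoint contributes at most:

- $u^2L^2/n$ for a linear edge;
- $2sL^2/n^2$ for a quadratic edge whose other endpoint is old;
- $(L/n)\sum_hv_h^2m_h$ for a quadratic edge whose other endpoint $h$ is new, using the factor $m_h$ of that vertex.

The inner sum is thus at most $s!\,(8s^2\eta/n)^s$. Now (A4) follows from $\sum_S\mathbb E\phi_S^2=1$, $(2s)!/s!\le(2s)^s$ and $(s+1)^{2s+2}\le(16s^2)^s$.

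*Step 3: $G_J$ is close to $\bar G$.* By (A2) and (A3),
$$\mathbb E[\phi\,\partial^\gamma G_J(0)]=\sum_{s\le D}\langle K_s,\partial^\gamma\bar G\rangle.$$
Taking the supremum over $\phi$ gives

$$\big(\operatorname{Var}\partial^\gamma G_J(0)\big)^{1/2}\le\sum_{s\le D}(512s^5\eta)^{s/2}\,\|(\partial^\gamma\bar G)_{\le2s}\|,$$

where subscripts select degrees. The definition of the norm and Vandermonde's identity yield

$$\sum_\gamma\frac{\|(\partial^\gamma\bar G)_{\le2s}\|^2}{\gamma!}=\sum_{d\le D}\|\bar G_d\|^2\sum_{l\le2s}\binom dl\le(2D)^{2s}\|\bar G\|^2 .$$

By Minkowski's inequality,

$$\big(\mathbb E\|G_J-\bar G\|^2\big)^{1/2}\le\sum_{s\ge1}x^{s/2}\|\bar G\|\le2\sqrt x\,\|\bar G\|. \tag{A6}$$

*Step 4: Removing the covariance spike.* Choose $\bar f$ so that $\mathbb E\bar f(\cdot+N)=\bar G$. Let $R_J$ be the contraction $T\mapsto T(I-vv^\top)^{1/2}$. The isometry of Step 1, applied for each value of $J$, gives

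$$\mathbb E(f(W)-\bar f(N))^2=\mathbb E\|G_J\circ R_J-\bar G\|^2,\qquad\|\bar f(N)\|_2=\|\bar G\| .$$

Composition with $R_J$ does not increase the norm, so
$$\|G_J\circ R_J-\bar G\|\le\|G_J-\bar G\|+\|\bar G\circ R_J-\bar G\|.$$
On tensors of order $d$,

$$(I-R_J^{\otimes d})^2\preceq I-(R_J^2)^{\otimes d}\preceq\sum_{l=1}^d(I-R_J^2)^{(l)},$$

where the superscript denotes action on factor $l$. The operator $I-R_J^2$ is multiplication by $vv^\top$. By independence of the cells, $\|\mathbb Evv^\top\|_{\rm op}\le\sum_hv_h^2m_h+L/n\le\eta$. Hence $\mathbb E\|\bar G\circ R_J-\bar G\|^2\le D\eta\|\bar G\|^2$.

Together with (A6), this gives $\|f(W)-\bar f(N)\|_2\le3\sqrt x\,\|\bar f(N)\|_2$. Since $3\sqrt x<1/2$, we have $\|\bar f(N)\|_2\le2\|f(W)\|_2$. The squared error is therefore at most $36x\operatorname{Var}f(W)$. ∎

### Appendix A.2. Proof of Theorem 1

Let $U=U_{1-\varepsilon}$, which we may assume is nonempty, and let $V=V(U)$. Put $b=p^{-\alpha\varepsilon^4/128}$ and $a=\sqrt{1-b^2}$. Throughout, $p$ is large in terms of $\alpha$ and $\varepsilon$.

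*Step 1: One holding per cell.* Generate the positions as follows. In sector $i$, choose disjoint cells of size $M_i$ uniformly at random, one for each holding. Then place holding $h$ at a uniform position $J_h$ in its cell.

Condition on $F$, on the cells, on the positions of the holdings outside $U$, and on the columns of $Z$ outside the cells of $U$. From now on $Z$ denotes the remaining columns. Knowing $Y$ is equivalent to knowing

$$y=\sqrt V\,Zv+\sigma\xi,\qquad v=\sum_{h\in U}v_he_{J_h},\qquad v_h=w_h/\sqrt V .$$

By (2), $nv_h^2\le2(1-\varepsilon)\ell_h$. The norm $|v|\le1$ does not depend on $J$. Hence $y\sim N(0,VI_n)$ is independent of $J$.

Condition on $y$ as well, and put $r=|y|/\sqrt V$ and $\Sigma=I-vv^\top$. Rotate the rows of $Z$ so that the first becomes $z=Z^\top y/|y|$. Given $J$, the rotated rows are independent, with $z\sim N(rv,\Sigma)$ and all others $N(0,\Sigma)$.

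We work on the event $r^2\le(1+\varepsilon)n$, whose complement has probability at most $2/(\varepsilon^2n)$. On this event, $\mu_h:=arv_h$ satisfies $\mu_h^2\le(2-2\varepsilon^2)\ell_h$.

*Step 2: Side information.* Let $\zeta$ be an independent standard Gaussian vector, and reveal

$$\tilde z=az+(I-a^2\Sigma)^{1/2}\zeta .$$

Given $J$, this vector has law $N(arv,I)$. Also reveal, for each $h\in U$, the interval $B_h$ of the grid $b^2\mathbb Z$ that contains $\tilde z_{J_h}$. The $J_h$ remain conditionally independent, with posterior probabilities

$$\pi_h(j)\propto e^{\mu_h\tilde z_j}\,\mathbf 1\{\tilde z_j\in B_h\}.$$

Let $m_h=\max_j\pi_h(j)$. We claim that, for each $y$ under consideration,

$$\mathbb Em_h\le2b^2. \tag{A7}$$

Put $\theta_h=\sqrt{(2-\varepsilon^2)\ell_h}$. Then $\theta_h-\mu_h-1\ge\varepsilon^2\sqrt{\ell_h}/4$. Thus $B_h\subset[-\theta_h,\theta_h]$ except with probability $2e^{-\varepsilon^4\ell_h/32}\le2b^4$.

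Let $M=e^{\ell_h}$ and let $P$ be the standard Gaussian mass of $B_h$. When the inclusion holds, $MP\ge b^2M^{\varepsilon^2/2}/\sqrt{2\pi}\ge b^{-62}/\sqrt{2\pi}$. Given $J_h$ and $\tilde z_{J_h}$, the number $H$ of other stocks of the cell with $\tilde z_j\in B_h$ is binomial with parameters $M-1$ and $P$. We have $\pi_h(J_h)\le e^{\mu_hb^2}/(1+H)$ and $\mathbb E(1+H)^{-1}\le1/(MP)$. Consequently

$$\mathbb Em_h^2\le\mathbb E\sum_j\pi_h(j)^2=\mathbb E\pi_h(J_h)\le3b^4,$$

which proves (A7).

*Step 3: The remaining data.* Given $(J,\tilde z)$, the vector $z$ is Gaussian with mean $rv+a\Sigma(\tilde z-arv)$ and covariance $\Sigma-a^2\Sigma^2$. Put

$$\Delta=v^\top(\tilde z-arv)=\sum_hv_h(\tilde z_{J_h}-\mu_h).$$

Then $(z-a\tilde z)/b$ has conditional mean $(br-a\Delta/b)v$ and conditional covariance $\Sigma+a^2b^{-2}(1-|v|^2)vv^\top$.

Let $W$ be the rotated matrix with its first row replaced by $(z-a\tilde z)/b$. We can realize $W$ in the form (A1), with

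$$\rho=br-\frac ab\Delta+\frac ab\sqrt{1-|v|^2}\;g,$$

where $g\sim N(0,1)$ and $N$ are independent of each other and of $(J,\tilde z)$. Reveal $g$ too, and let $\mathcal F$ denote all revealed information. Given $\mathcal F$, the statistic $f$ is a polynomial of degree at most $p^\kappa$ in $W$.

Measure each $\tilde z_{J_h}$ from the left endpoint of $B_h$. This writes $\rho=r_0+\sum_{h\in U}\rho_h'(J_h)$, where $r_0$ and the functions $\rho'_h$ are determined by $\mathcal F$, and $|\rho'_h|\le bv_h$. Since $|U|\le n$, we have $|r_0|\le|\rho|+b\sqrt n$. Given $y$ and $J$, the variable $\rho-br$ is centered with variance $a^2/b^2$. Hence $|r_0|\le4b\sqrt n$ except with probability $1/(b^4n)$.

Let $\mathcal G\in\mathcal F$ be the event

$$r^2\le(1+\varepsilon)n,\qquad|r_0|\le4b\sqrt n,\qquad\sum_hv_h^2m_h\le b .$$

By (A7) and Markov's inequality, $\Pr(\mathcal G^c)\le4b$.

Add unused one-column cells with $v_h=0$ and $\rho_h'=0$ until there are $n$ cells, and put $\rho_h=r_0/n+\rho_h'$. On $\mathcal G$, Proposition A1 applies conditionally on $\mathcal F$, with $L=2\log p$ and $u=5b$. Here $\eta=O(b\log^2p)$ and $p^{7\kappa}\le b^{-1/2}$. Each coordinate $f_j$ thus has an approximation $\bar f_j$, a function of $\mathcal F$ and $N$, with

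$$\mathbb E[(f_j-\bar f_j)^2\mid\mathcal F]\le b^{1/3}\operatorname{Var}(f_j\mid\mathcal F)\qquad\text{on }\mathcal G. \tag{A8}$$

*Step 4: Conclusion.* Given $\mathcal F$, the vector $\bar f$ is independent of $\beta^*$. Moreover,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_j\operatorname{Var}(\beta_j^*\mid\mathcal F)\Big]\ge\sum_{h\in U}w_h^2\,\mathbb E[\mathbf 1_{\mathcal G}(1-m_h)]\ge(1-5b)\,\mathcal E_{1-\varepsilon}. \tag{A9}$$

On $\mathcal G$, (A8) bounds the squared conditional correlation of $f_j$ and $\beta_j^*$ by $b^{1/3}$. Therefore
$$\mathbb E[(f_j-\beta_j^*)^2\mid\mathcal F]\ge(1-b^{1/3})\operatorname{Var}(\beta_j^*\mid\mathcal F).$$
Summing over $j$ and using (A9) proves (A).

For (B), conditional independence and (A9) give $\|\mathbf 1_{\mathcal G}(\psi(\bar f)-\beta^*)\|_2^2\ge(1-5b)\mathcal E_{1-\varepsilon}$. By (A8), $\|\mathbf 1_{\mathcal G}(\psi(f)-\psi(\bar f))\|_2\le b^{1/6}\|f\|_2$. Since $b^{1/6}\le p^{-\kappa}$, the triangle inequality completes the proof. ∎

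### Appendix A.3. Proof of Theorem 2

After (4), $X$ is a standard Gaussian matrix. Identify the holdings with the support $S^*$ of $\beta^*$. Put $k_0=\lceil Ak/\log p\rceil$, where $A=A(\alpha,\varepsilon)$ is chosen below. For $U\subset S^*$, define

$$e^U=X^\top(X\beta_U^*+\sigma\xi)/n-\beta_U^* .$$

*Step 1: Two uniform events.* With probability tending to one, the following hold.

(i) For every $T$ with $|T\setminus S^*|\le2k_0+1$, the Gram matrix of $(X_T,\xi)/\sqrt n$ is within $\delta=C_A\sqrt{k/n}$ of the identity in operator norm.

(ii) For every $U\subset S^*$, the vector $e^U$ is within Euclidean distance $C_0\sqrt{kV(U)/n}$ of the box $\{x:|x_j|\le(1+\varepsilon_1)t_j\sqrt{V(U)}\text{ for all }j\}$. The constant $C_0$ is absolute.

For $d$ fixed Gaussian columns and $d+t\le n$, the deviation in (i) is $O(\sqrt{(d+t)/n})$ with probability at least $1-2e^{-t}$ [22, Theorem 4.6.1]. It suffices to consider the maximal sets $T$, and there are at most $p^{2k_0+1}=e^{O(k)}$ of them. This proves (i).

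For (ii), fix $U$ with $V(U)>0$ and put $v=\beta_U^*/\sqrt{V(U)}$. The conditioning in Step 1 of Appendix A.2 shows that

$$e^U/\sqrt{V(U)}=(r^2/n-1)v+(r/n)(I-vv^\top)^{1/2}\zeta,$$

with $r^2\sim\chi_n^2$ and $\zeta\sim N(0,I_p)$. Except with probability $O(e^{-k})$, we have $|r^2/n-1|=O(\sqrt{k/n})$ and $|(I-vv^\top)^{1/2}\zeta-\zeta|=O(\sqrt k)$.

Direct integration gives
$$\mathbb E\exp\{(|\zeta_j|-\sqrt{2\ell_j})_+^2/4\}\le1+\sqrt2e^{-\ell_j},$$
and $\sum_je^{-\ell_j}\le2k$. Hence $\sum_j(|\zeta_j|-\sqrt{2\ell_j})_+^2\le16k$ except with probability $e^{-k}$. A union bound over the $2^k$ sets $U$ proves (ii).

*Step 2: One iteration.* Suppose that $|S\setminus S^*|\le k_0$. Put $U=S^*\setminus S$, $V=V(U)$ and $d=\beta_S^*-\tilde\beta$. If $V=0$, then $z=\beta^*$ and the next set is $S^*$. Otherwise, use the identity

$$z-\beta^*=e^U+(X^\top X/n-I)d .$$

On $S$, the left side equals $-d$. By (i),

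$$|d|\le2\delta\sqrt V,\qquad\hat s^2=(1+O(\delta))V,\qquad|(z-\beta^*)_{S^*}|\le2\delta\sqrt V. \tag{A10}$$

The threshold for stock $j$ therefore lies between $(1+2\varepsilon_1)t_j\sqrt V$ and $(1+4\varepsilon_1)t_j\sqrt V$.

If $k_0+1$ false stocks were selected, then (i) and (ii) would give

$$(k_0+1)\,\varepsilon_1^2\,\frac{2\alpha\log p}{n}\le\big(C_0\sqrt{k/n}+2\delta^2\big)^2\le\frac{2C_0^2k}{n}.$$

This is impossible for $A=C_0^2/(\alpha\varepsilon_1^2)$. By induction, every iterate has at most $k_0$ false stocks.

Call a holding *strong* if $\beta_j^*>(1+5\varepsilon_1)t_j\sqrt V$. A strong holding that is not selected satisfies $\beta_j^*-z_j\ge\varepsilon_1\beta_j^*/2$. By (A10), such holdings have total squared weight $O(kV/n)$. Each has squared weight at least $2\alpha V\log p/n$, so there are $O(k/\log p)$ of them.

*Step 3: Convergence.* Put $c=1+\varepsilon$, $V_c=V(U_c)$ and $H(x)=\{h:nw_h^2\le2c\ell_hx\}$. If $V(H(x))\ge x$, then $H(x)$ is $c$-hidden. It follows that $H(V_c)=U_c$, and that $V(H(x))\le\max(x,V_c)$ for all $x$.

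The holdings that are not strong form the set $H(\vartheta V)$, where $\vartheta=(1+5\varepsilon_1)^2/c\le1-\varepsilon/5$. The next value of $V$ is therefore at most

$$\max(\vartheta V,V_c)+O(kV/n).$$

While $V>V_c/\vartheta$, it contracts by a factor of at most $1-\varepsilon/10$ per iteration. During this phase, $V$ lies between $\sigma^2+\min_hw_h^2$ and $\sigma^2+1$. Once $V\le V_c/\vartheta$, this inequality persists. It therefore holds before the last iteration.

In the last iteration, every holding outside $U_c$ is strong, so Step 2 proves (B). For the final set $S$, Step 2 also gives

$$|\beta_U^*|^2\le\mathcal E_c+O(kV_c/n),\qquad|d|^2=O(kV_c/n). \tag{A11}$$

*Step 4: Projection.* Starting from $\beta_S^*$, spread the missing weight of each sector equally over its stocks in $S'$. This gives a portfolio $\beta'\in\mathcal C$ supported on $S\cup S'$. The Cauchy–Schwarz inequality within each sector gives $|\beta'-\beta_S^*|\le\varepsilon|\beta_U^*|/10$. Since $|\hat\beta-\beta'|\le|\tilde\beta-\beta'|$,

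$$|\hat\beta-\beta^*|\le|d|+(1+\varepsilon/5)|\beta_U^*| .$$

Now (A) follows from (A11), $V_c=\sigma^2+\mathcal E_c$ and $k/n\to0$. ∎

### Appendix A.4. Proof of Corollary 1

Write $\ell=\log(p/k)$ and $V=k+\sigma^2$. An estimator can ignore observations, so we may take $n=\lfloor2(1-\varepsilon)V\ell\rfloor$ in (A) and $n=\lceil2(1+\varepsilon)V\ell\rceil$ in (B).

For (A), divide $Y$ by $k$ to obtain model (1) with one sector. Assumption 2 holds for any $\alpha<\min(\theta,1-\theta)$ and large $p$. The set of all holdings is $(1-\varepsilon/2)$-hidden, so Theorem 1(A) applies.

For (B), the statistic $z_j=X_j^\top Y/|Y|$ has degree one. It is $N(0,1)$ if $\beta_j^*=0$. If $\beta_j^*=1$, its law given $Y$ is $N(\mu,1-1/V)$, where $V\mu^2\sim\chi_n^2$.

Put $t=\sqrt{(2+\varepsilon)\ell}$ and fix $\varrho\in(0,1)$ with $\varrho^2(2+\varepsilon)>2$. For $g\sim N(0,1)$, define

$$\varphi(z)=\Pr\big(\varrho z+\sqrt{1-\varrho^2}\,g>\varrho t\big).$$

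If $\beta_j^*=0$, then $\mathbb E\varphi(z_j)^2\le\Pr(g>\varrho t)=o(k/p)$. If $\beta_j^*=1$, then $z_j-t\to\infty$ in probability, so $\mathbb E(1-\varphi(z_j))^2=o(1)$. The estimator $(\varphi(z_j))_j$ thus has mean squared error $o(k)$.

It remains to truncate the Hermite expansion of $\varphi$. Since $\varphi$ is the Ornstein–Uhlenbeck smoothing of an indicator, its component of degree $d$ has Gaussian $L^2$ norm at most $\varrho^d$. Gaussian hypercontractivity bounds the $L^u$ norm of that component by $(u-1)^{d/2}$ times its $L^2$ norm, for $u\ge2$ [21]. With $u=1+1/\varrho$, the remainder after degree $D$ has $L^u$ norm $O(\varrho^{D/2})$.

The density of $N(\mu,1-1/V)$ relative to $N(0,1)$ is at most $2e^{\mu z-\mu^2/2}$. Its norm in $L^{u/(u-2)}$ is at most $2e^{C\mu^2}$, and $\mathbb Ee^{C\mu^2}=(1-2C/V)^{-n/2}=p^{O(1)}$. By Hölder's inequality, the total mean squared truncation error is at most $\varrho^Dp^{O(1)}$. This is $o(1)$ for some $D=O(\log p)$. ∎
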